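# A Theory on the Long-Run Statistics of Learned Chaotic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of chaotic systems are usually fitted to predict one step ahead and then iterated to produce long-run statistics. We determine when this procedure is valid for mixing hyperbolic attractors and models with $k\ge2$ bounded derivatives. If the attractor is nowhere locally contained in a smooth hypersurface, a mean one-step error $\varepsilon$ forces a Wasserstein error $O(\varepsilon^{1-1/k}\log(1/\varepsilon))$ in the long-run distribution. No Jacobian data are needed, and the exponent is optimal and independent of the dimension. For every other attractor of this kind, there are smooth models with zero training error and arbitrarily small test error whose orbits collapse onto a cycle with probability close to one. We also give rates for learning from a single trajectory. Our starting point is the average-to-uniform argument that He et al. (2026) developed for flow matching.

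## 1 Introduction

Learned surrogates of chaotic systems are widely used to simulate far beyond the horizon at which individual forecasts are meaningful (Pathak et al., 2017; Lu et al., 2018). What matters there is the distribution of states along a long rollout. Models with small test error sometimes get this distribution wrong. This has motivated additional losses and regularizers (Jiang et al., 2023; Schiff et al., 2024; Wikner et al., 2024).

Park, Yang and Chandramoorthy (2024) asked when dynamics learned from a time series are statistically accurate. For uniformly hyperbolic systems, they obtain a guarantee if the model also matches the Jacobian, its errors stay small along its own orbits, and the true orbits that shadow these are statistically typical. Ordinary regression does not directly control any of these conditions.

He et al. (2026) face a similar gap in flow matching. Training controls the average error of a velocity field, whereas generated trajectories may visit any point. They use a Lipschitz bound to turn average accuracy into uniform accuracy, and then compare true and learned trajectories started from a common source. Three obstacles arise when this idea is applied to chaos. The horizon is infinite, so Grönwall's inequality gives nothing. Uniform accuracy of values alone does not determine the statistics. Finally, the data usually occupy a set of zero volume.

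We answer the following questions.

1. *How large can the long-run error be for a given mean one-step error?*
2. *For which attractors does one-step accuracy suffice?*
3. *How accurate are the statistics learned from one trajectory of length $n$?*

**Contributions.**

1. We prove that once the model meets a fixed tolerance on the attractor, its long-run error is $O(\varepsilon^{1-1/k}\log(1/\varepsilon))$. The same bound holds for the sum of the positive Lyapunov exponents. The exponent in the Wasserstein bound cannot be improved.
2. We give a necessary and sufficient geometric condition for one-step accuracy to imply statistical accuracy. To our knowledge, neither this characterization nor the optimal exponent was known.
3. On an attractor of dimension $D$ satisfying this condition, we show that every smooth interpolant of one trajectory has long-run error at most $n^{-(k-1)/\max\{k,D\}}$, up to logarithms.

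**Organization.** Section 2 discusses earlier work and Section 3 states the results. Section 4 gives examples and proves optimality. Section 5 lists limitations. The appendices contain the remaining proofs.

## 2 Related Works

**Guarantees for learned dynamics.** The closest work is Park et al. (2024). Its typicality hypothesis is a real restriction, because shadowing orbits can be nonphysical (Chandramoorthy and Wang, 2021). Our analysis needs no such hypothesis and measures error only under the data distribution.

Hart et al. (2020) show that there exist echo state networks whose dynamics are conjugate to a structurally stable system. Our results concern all smooth models with small error. Zhang et al. (2021) bound errors in the invariant statistics of learned diffusions, whereas our systems are deterministic.

Transverse instability is a known cause of failure (Ashwin et al., 1996; Lu et al., 2018). Our notion of flatness is a smooth variant of the tangent dimension of Ott and Yorke (2003). We show that flatness is the only obstruction in the present setting.

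**Statistical stability of hyperbolic systems.** Ruelle (1997) and Gouëzel and Liverani (2006) prove that physical measures depend smoothly on the map. They measure perturbations in uniform norms of several derivatives on a neighborhood of the attractor. For Anosov maps, interpolation converts their bounds into a power of $\varepsilon$ that deteriorates with the dimension. For thin attractors, $\varepsilon$ does not control these norms at all. Keller (1982) obtains a modulus of the form $\delta\log(1/\delta)$ for expanding interval maps.

Our proof uses the coupling method of Young (1999) and Bressaud and Liverani (2002), and the comparison of nearby unstable discs found in Dolgopyat (2004). The additional point is that the comparison can be made entirely in an average norm on the true attractor.

## 3 Major Results

**Notations.** We write $|\cdot|$ for the Euclidean or operator norm. For a map $e$, the norm $\|e\|_k$ is the largest essential supremum of its derivatives of orders $0,\dots,k$. The Wasserstein-1 distance is $W_1(\nu,\nu')=\sup|\nu(\varphi)-\nu'(\varphi)|$, the supremum being over 1-Lipschitz $\varphi$. Constants $C,c>0$ and $\lambda\in(0,1)$ may vary between occurrences. They depend on the true system and the smoothness bounds, but never on the particular model or on $n$.

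### 3.1 Preliminaries, Definitions, and Assumptions

#### 3.1.1 Problem Setup

The state space $M$ is $\mathbb R^d$, a flat torus, or a product of the two, of total dimension $d$. The true system is a map $F:M\to M$ with attractor $\Lambda$ and physical (SRB) measure $\mu$. We observe $x_i=F^i(x_0)$ for $0\le i\le n$, where $x_0\sim\mu$.

A *model* is a map $G=F+e$ with $e:M\to\mathbb R^d$. Its test and training errors are
$$\varepsilon(G)=\int|e|\,d\mu,\qquad \widehat\varepsilon(G)=\frac1n\sum_{i=0}^{n-1}|e(x_i)|.$$
A point $x$ is *generic* for a measure $\mu_G$ if $T^{-1}\sum_{t<T}\delta_{G^tx}$ converges weakly to $\mu_G$. We write $\chi$ and $\chi_G$ for the sums of the positive Lyapunov exponents of $(F,\mu)$ and $(G,\mu_G)$.

**Definition 1 (Flatness).** The attractor is *flat* if some function $\psi:M\to\mathbb R$ with $\|\psi\|_k<\infty$ vanishes on $\Lambda$ and has nonzero gradient at a point of $\Lambda$.

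Equivalently, near one of its points, $\Lambda$ lies in a hypersurface of class $C^{k-1,1}$.

#### 3.1.2 Assumptions

**Assumption 1 (Hyperbolicity).** The map $F$ is $C^k$ for an integer $k\ge2$. There is a bounded open set $U$ with $F(\overline U)\subset U$, and $F$ embeds a neighborhood of $\overline U$. The set $\Lambda=\bigcap_{j\ge0}F^j(U)$ is hyperbolic and topologically mixing. Its unstable bundle $E^u$ has dimension $u\ge1$.

This assumption is in force throughout. It guarantees that $\mu$ exists and has support $\Lambda$. It includes Anosov diffeomorphisms of the torus, for which $\Lambda=M$.

**Assumption 2 (Smoothness).** The model satisfies $\|e\|_k\le B$.

The bound $B$ may be large. In Euclidean space it follows from bounds on $F$ and $G$ separately, such as weight bounds for a network with smooth activations. We do not assume that $G$ is invertible or hyperbolic.

### 3.2 Main Theorems

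**The Stability Bound.** The first theorem holds for flat and non-flat attractors.

**Theorem 3.1.** *For every $B$ there are $\eta\in(0,1/2)$, $C$, and a neighborhood $V$ of $\Lambda$ with the following property. Suppose that $G$ satisfies Assumption 2 and*
$$\sup_{\Lambda}\big(|e|+|De|\big)\le\eta. \tag{1}$$
*Then $G$ has an invariant probability measure $\mu_G$ for which $\mu$-almost every point, and Lebesgue-almost every point of $V$, is generic. With $\varepsilon=\varepsilon(G)$,*
$$W_1(\mu_G,\mu)+|\chi_G-\chi|\le C\,\varepsilon^{1-1/k}\log(1/\varepsilon), \tag{2}$$
*where the right side is zero when $\varepsilon=0$.*

*Remark 1.* Condition (1) is a fixed tolerance and does not enter the rate. We use the average-to-uniform argument only to meet this tolerance, so its dependence on the dimension never reaches the exponent. Proposition 4.1 shows that the exponent is optimal.

**The Dichotomy.** The second theorem determines when one-step accuracy is enough.

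**Theorem 3.2.**

*(a) Suppose that $\Lambda$ is not flat. For every $B$ there is $\varepsilon_0>0$ such that the conclusions of Theorem 3.1 hold for every model satisfying Assumption 2 and $\varepsilon(G)\le\varepsilon_0$.*

*(b) Suppose that $\Lambda$ is flat. There are $B$ and a finite set $O$, disjoint from $\Lambda$, such that for every $\gamma>0$ some model satisfying Assumption 2 has the following properties:*

- *$\sup_\Lambda|e|\le\gamma$;*
- *$O$ is an attracting periodic orbit of $G$;*
- *the points that reach $O$ in finitely many steps have $\mu$-measure at least $1-\gamma$.*

*For almost every training trajectory of any finite length, this model can be chosen with $\widehat\varepsilon(G)=0$.*

*Remark 2.* The rollouts in (b) have Wasserstein error at least $\operatorname{dist}(O,\Lambda)$, however small $\gamma$ is. Thus vanishing test error forces vanishing long-run error, for every smoothness bound, if and only if the attractor is not flat.

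*Remark 3.* The flat case can be repaired if $F$ can be evaluated off the attractor. Let $\nu$ be the law of $x+\sigma\xi$, with $x\sim\mu$, $\xi$ standard Gaussian and $\sigma>0$ fixed. This is the type of source distribution used by He et al. (2026). By Lemma C.1, condition (1) holds once $\int|e|\,d\nu$ is below a fixed threshold. The rate is then governed by $\varepsilon(G)$ alone.

**The Generalization Bound.** Let $D>0$ be such that $\Lambda$ is covered by $Ch^{-D}$ balls of radius $h$ for every $h\le1$. One may take $D=d$, or any number above the upper box dimension of $\Lambda$.

**Theorem 3.3.** *Let $n\ge2$. With probability at least $1-1/n$, every model satisfying Assumption 2 obeys*
$$\varepsilon(G)\le C\,\widehat\varepsilon(G)+C\,n^{-\min\{1,k/D\}}\log^3n.$$
*If $\Lambda$ is not flat and $n$ is large enough, then on the same event every such model with $\widehat\varepsilon(G)=0$ satisfies*
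$$W_1(\mu_G,\mu)+|\chi_G-\chi|\le C\,n^{-(k-1)/\max\{k,D\}}\log^4n.$$

*Remark 4.* Time averages of a typical observable along the training trajectory fluctuate at order $n^{-1/2}$. If $k\ge3$ and $D<2(k-1)$, our bound is of smaller order. Long rollouts of the model then give better statistics than direct averages of its training data.

## 4 Examples

### 4.1 Flat and Non-Flat Attractors

Anosov systems are not flat, since $\Lambda=M$.

An attractor with one stable direction is also not flat. This covers every attractor in dimension two that satisfies Assumption 1. Indeed, a function vanishing on $\Lambda$ has zero derivative along the unstable leaves. Its derivative in the stable direction also vanishes, unless some point is isolated in its stable slice of $\Lambda$. In that case an unstable disc would be open in $\Lambda$. This is impossible, because periodic points are dense and an unstable leaf contains at most one of them.

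An attractor inside a smooth submanifold of positive codimension is flat. This happens, for example, when one recorded coordinate is a smooth function of the others.

### 4.2 Optimality on the Solenoid

On $M=(\mathbb R/\mathbb Z)\times\mathbb C$, let
$$F(\theta,z)=\big(2\theta,\ z/4+e^{2\pi i\theta}/2\big),\qquad U=\{|z|<1\}.$$
This map satisfies Assumption 1, and the $\theta$-marginal of $\mu$ is uniform.

**Proposition 4.1.** *The solenoid is not flat. For every $k\ge2$ there are models with $\|e\|_k$ bounded, $\varepsilon(G)\to0$, and $W_1(\mu_G,\mu)\ge c\,\varepsilon(G)^{1-1/k}>0$.*

*Proof.* The slice of $\Lambda$ over $\theta$ consists of the sums $\frac12\sum_{j\ge1}4^{1-j}e^{2\pi i\theta_j}$, where $(\theta_j)$ is a backward orbit of $\theta$ under doubling. Fix $\theta_1$ and switch $\theta_2$ to the other preimage. The second term changes by a vector of length $1/4$, and the tail changes by at most $1/12$. The two choices of $\theta_1$ give perpendicular leading vectors. Every slice therefore has two secants whose lines meet at an angle of at least $50^\circ$.

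The map $F^j$ acts on slices by homotheties of ratio $4^{-j}$. Hence such pairs of secants occur arbitrarily near every point of $\Lambda$, and a $C^1$ function vanishing on $\Lambda$ has zero $z$-gradient there. Its derivative along the unstable curves also vanishes. So $\Lambda$ is not flat.

Let $K=2^m$ and $\delta=K^{1-k}$. Define $G$ by replacing $2\theta$ with
$$g(\theta)=2\theta+K^{-k}\sin(2\pi K\theta)/(2\pi).$$
Then $\|e\|_k\le(2\pi)^{k-1}$, $\|e\|_1\le\delta$, and $\varepsilon(G)=K^{-k}/\pi^2$.

Lift $g$ to $\mathbb R$. By induction, $|g^{-j}(y)-2^{-j}y|\le K^{-k}$ for all $j$. Therefore
$$\frac{2}{g'(g^{-j}y)}=1-\frac\delta2\cos(2\pi2^{m-j}y)+O(\delta^2).$$
For $N\ge m$ and $N\delta\le1$, the density of $g^N(\theta)$ with $\theta$ uniform is
$$2^{-N}\sum_{l=0}^{2^N-1}\prod_{j=1}^N\frac{2}{g'(g^{-j}(y+l))}
=1-\frac\delta2\sum_{j=1}^{m}\cos(2\pi2^{m-j}y)+O(N^2\delta^2).$$
The terms with $j>m$ vanish on averaging over $l$. The mean of $\cos2\pi\theta$ under $G^N_*\mu$ is thus $-\delta/4+O(N^2\delta^2)$.

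Take $N=\lceil C\log K\rceil$. By Lemma A.2, the mean under $\mu_G$ is $-\delta/4+o(\delta)$. The mean under $\mu$ is zero, which proves the claim. ∎

## 5 Discussion

For mixing hyperbolic attractors, we have characterized when one-step regression gives correct long-run statistics and identified the optimal exponent. We do not know whether the logarithm in (2) is needed, and we do not claim that the rate in $n$ is optimal. The constants depend on the system, and the threshold $\varepsilon_0$ is obtained by compactness. The results apply to any training method that produces a smooth model with small error, but they do not analyze the optimization itself. Natural extensions include noisy observations, continuous-time systems, and regularizers that repair the flat case from the time series alone.

## A Stability Analysis

This appendix records the classical facts we use and the three lemmas behind Theorem 3.1. Fix $B'$ and let
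$$\mathcal G=\{F+e:\ \|e\|_1\le\eta_0,\ \|e\|_2\le B'\},$$
where $\eta_0$ is small in terms of $F$ and $B'$. We shrink $U$ once if necessary.

Facts (H1) and (H2) hold with constants uniform in a $C^1$ neighborhood of $F$ (Shub, 1987; Katok and Hasselblatt, 1995). Facts (H3)–(H5) hold for each individual map with Hölder derivative (Bowen, 1975; Viana, 1997; Barreira and Pesin, 2007). We prove the further uniformity that we need.

**(H1) Persistence.** Each $G\in\mathcal G$ embeds $\overline U$ into $U$. The set $\Lambda_G=\bigcap_jG^j(U)$ is a mixing hyperbolic attractor. It is conjugate to $\Lambda$ by a homeomorphism that tends to the identity as $\eta_0\to0$. It is a union of complete unstable leaves, each dense in it, and its periodic points are dense.

Each point of $U$ has a local stable disc of uniform size, on which $|G^jx-G^jy|\le C\lambda^j|x-y|$. Local stable and unstable discs vary continuously in $C^1$ with the point and with $G$. The local unstable discs of $F$ are uniformly $C^k$.

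**(H2) Cones.** There are $\eta_1>0$ and a continuous cone field $\mathcal C$ on $\overline U$ that contains the unstable spaces in its interior and is uniformly transverse to the stable discs. Let $\mathcal C^+$ be its enlargement by the angle $\eta_1$. If $(y_i)$ is a $G$-orbit in $U$ and $|A_i-DG(y_i)|\le\eta_1$, then $A_i\mathcal C^+(y_i)\subset\mathcal C(y_{i+1})$. The product $A_{j-1}\cdots A_0$ expands vectors of $\mathcal C^+(y_0)$ by at least $c\lambda^{-j}$. It contracts distances between $u$-planes in that cone by a factor $C\lambda^j$.

We call a $u$-plane in $\mathcal C(x)$ *admissible*. A *regular disc* is a small embedded $u$-disc whose tangent planes are admissible and Lipschitz, with a constant depending only on $F$ and $B'$. Discs are taken small enough that their secants lie in $\mathcal C^+$.

Suppose that $x$ is within a small distance $t$ of a point of a regular disc $W'$, and that this point is at least $Ct$ from $\partial W'$. By transversality, the stable disc of $x$ meets $W'$ in a unique point $Hx$, and $|Hx-x|\le Ct$. The restriction of $H$ to another regular disc $W$ is called a *holonomy*.

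To keep track of tangent planes, put
$$\widehat G(x,P)=(Gx,DG(x)P),\qquad \ell_G(x,P)=\log\big|\det DG(x)|_P\big|.$$
The distance $d$ between pairs is the sum of the distances between the points and between the planes. Both maps above are uniformly Lipschitz on admissible pairs. A point of a regular disc $W$ is lifted to $\hat x=(x,T_xW)$. Measures carried by such discs are lifted in the same way, without a change of notation.

**(H3) Absolute continuity.** A holonomy is a homeomorphism onto its image. It is absolutely continuous, with Jacobian given by
$$\log J_H(x)=\sum_{j\ge0}\Big[\ell_G(\widehat G^j\hat x)-\ell_G(\widehat G^j\widehat{Hx})\Big].\tag{3}$$

**(H4) SRB measure.** Each $G\in\mathcal G$ has a unique SRB measure $\mu_G$ in $U$, and $\chi_G=\mu_G(\ell_G)$. Its conditional density on the local unstable disc of $y$ is proportional to
$$\exp\sum_{j\ge1}\big[\ell_G(\widehat G^{-j}\hat y)-\ell_G(\widehat G^{-j}\hat x)\big].$$
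Almost every point of $U$, and almost every point of each regular disc, is generic for $\mu_G$.

**(H5) Coding.** The system $(F,\mu)$ is a factor of a mixing subshift of finite type with a Gibbs measure. A *cylinder of depth $m$* fixes the coordinates $-m,\dots,m$. For $m\ge1$, a nonempty cylinder of depth $m$ has measure at least $e^{-Cm}$, and its image has diameter at most $C\lambda^m$. There is a fixed gap such that any two events $E,E'$ determined by finite blocks separated by at least that gap satisfy $\Pr(E\cap E')\ge c\Pr(E)\Pr(E')$.

The densities in (H4) are positive, and they are Lipschitz by Lemma A.1(ii) below. Using a partition of unity, we can therefore write $\mu_G$ as a mixture of compactly supported Lipschitz densities on local unstable discs. For $F$, with $Q=[-1,1]^u$, this gives
$$\mu=\int(\iota_a)_*(\rho_a\,ds)\,d\tau(a),\qquad \int(\iota_a)_*(ds)\,d\tau(a)\le C\mu.\tag{4}$$
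Here $\tau$ is a finite measure. The maps $\iota_a:Q\to\Lambda$ are uniformly $C^k$ and uniformly bi-Lipschitz onto small unstable discs. The functions $\rho_a\ge0$ are uniformly Lipschitz and supported in $Q/2$.

The error that governs the statistics is
$$\delta(G)=\int\!\!\int_Q\big(|v_a|+|Dv_a|\big)\,ds\,d\tau(a),\qquad v_a=e\circ\iota_a.$$
It is an average over the true attractor, and it involves derivatives only along unstable leaves.

In the following lemmas, constants are uniform over $G\in\mathcal G$, and $\varphi$ is any 1-Lipschitz function of admissible pairs.

**Lemma A.1.**

*(i) If $y$ lies on the local stable disc of $x$ and $P,P'$ are admissible, then*
$$d\big(\widehat G^j(x,P),\widehat G^j(y,P')\big)\le C\lambda^jd\big((x,P),(y,P')\big).$$

*(ii) The local unstable discs of $G$ are regular.*

*(iii) Holonomies satisfy $|\log J_H(x)|\le Cd(\hat x,\widehat{Hx})$. For some fixed $\alpha\in(0,1)$, they send compactly supported Lipschitz densities to $\alpha$-Hölder densities, multiplying the norm by at most $C$.*

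**Lemma A.2.** *For all $N\ge0$, we have $|\mu(\varphi\circ\widehat G^N)-\mu_G(\varphi)|\le C\lambda^N$.*

**Lemma A.3.** *For all $j\ge0$, we have $|\mu(\varphi\circ\widehat G^{j+1})-\mu(\varphi\circ\widehat G^j)|\le C\delta(G)$.*

Lemma A.3 replaces Grönwall's inequality. Individual trajectories separate exponentially, but the error in distribution grows at most linearly. By Lemma A.2, only logarithmically many steps need to be counted.

## B Proof of Theorem 3.1

**Proof of Lemma A.1.** Let $(x_i,P_i)$ and $(y_i,P_i')$ be admissible $\widehat G$-orbits whose base points stay close for $i\le j$. Set $R_i=DG^{j-i}(x_i)P_i'$, so that $R_j=P'_j$.

By (H2), $d(P_j,R_0)\le C\lambda^jd(P_0,P'_0)$. The planes $R_i$ and $R_{i+1}$ are the images under $DG^{j-i-1}(x_{i+1})$ of $DG(x_i)P_i'$ and $DG(y_i)P'_i$. The latter two planes are within $C|x_i-y_i|$ of each other. Hence
$$d(P_j,P'_j)\le C\lambda^jd(P_0,P_0')+C\sum_{i<j}\lambda^{j-i}|x_i-y_i|.\tag{5}$$
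On a stable disc this gives (i), after increasing $\lambda$.

For (ii), apply (5) starting from the $j$-th preimages of two points on an unstable disc, and let $j\to\infty$. The distances between preimages decay exponentially, so the tangent planes are uniformly Lipschitz.

The first claim of (iii) follows from (i) and (3). For the second, let $L\ge2$ bound the Lipschitz constants of $G$ and $\widehat G$. Take $x,y\in W$ with $t=|x-y|$ small, and let $j$ be maximal with $L^jt\le t^{1/2}$. The orbits of $Hx$ and $Hy$ stay close up to time $j$. Their difference starts in $\mathcal C^+$ and evolves by averages of $DG$ over short segments. By (H2),
$$|Hx-Hy|\le C\lambda^j\le Ct^{\alpha_0}$$
for a fixed $\alpha_0\in(0,1)$. The same argument applies to $H^{-1}$.

The $i$-th terms of (3) at $x$ and at $y$ differ by at most $C\min\{\lambda^i,L^it^{\alpha_0}\}$. Summing over $i$ shows that $\log J_H$ is uniformly Hölder. The image of a density $\rho$ is $(\rho/J_H)\circ H^{-1}$, extended by zero, which proves (iii). ∎

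**Proof of Lemma A.2.** Let $\mathcal S_K$ consist of the positive probability densities $\rho$ on a complete unstable leaf $W$ of $G$ such that
$$|\log\rho(x)-\log\rho(y)|\le Kd_W(x,y)^\alpha\quad\text{whenever }d_W(x,y)\le1.$$
Here $d_W$ is the intrinsic distance.

*Step 1: invariance.* For large $m$, backward contraction and Lemma A.1(ii) show that $G^m_*$ replaces $K$ by at most $K(C\lambda^m)^\alpha+C_0$. Fix $K=C_0+3$. Choose $m$ such that $G_*^{m'}\mathcal S_{K+1}\subset\mathcal S_K$ for all $m'\ge m$.

*Step 2: a common component.* Fix a small $r>0$, a point $z\in\Lambda_G$, and a probability density $\beta$ on the unstable disc of $z$. We take $\beta$ supported within distance $r$ of $z$, with Lipschitz norm bounded in terms of $r$.

There is $R\ge1$ such that every intrinsic $R$-ball of every unstable leaf contains a point within distance $r$ of $z$. For $F$, this follows from the density of leaves and compactness. By (H1), one $R$ works for all $G\in\mathcal G$ if $\eta_0$ is small.

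Given $\rho\in\mathcal S_K$ on $W$, choose a maximal $3R$-separated set $\{y_l\}\subset W$. In the $R$-ball about each $y_l$, take a point within distance $r$ of $z$, and transfer $\beta$ to its unstable disc by holonomy. The resulting probability densities $\beta_l$ have disjoint supports and uniformly bounded $C^\alpha$ norms.

The $3R$-balls about the $y_l$ cover $W$, and the unit balls about them are disjoint. All these balls have volume between two positive constants, and $\rho$ varies by a bounded factor on each. Thus $c\le\sum_l\rho(y_l)\le C$. Put
$$\rho'=\frac{\sum_l\rho(y_l)\beta_l}{\sum_l\rho(y_l)}.$$
The ratio $\rho'/\rho$ is uniformly bounded and locally $\alpha$-Hölder with a uniform constant. For a small fixed $\gamma>0$, we can therefore write
$$\rho=\gamma\rho'+(1-\gamma)\rho'',\qquad\rho''\in\mathcal S_{K+1}.$$
Identifying densities with measures, Lemma A.1(i) gives
$$|\rho'(\varphi\circ\widehat G^N)-\beta(\varphi\circ\widehat G^N)|\le C\lambda^N.$$

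*Step 3: contraction.* Let $D_N$ be the supremum of $|\rho(\varphi\circ\widehat G^N)-\tilde\rho(\varphi\circ\widehat G^N)|$ over $\rho,\tilde\rho\in\mathcal S_K$. It is bounded by a constant. Steps 1 and 2 give, for $N\ge m$,
$$D_N\le C\lambda^N+(1-\gamma)D_{N-m}.$$
Hence $D_N\le C\lambda^N$, with a larger $\lambda<1$. Taking $\tilde\rho=G_*^{m'}\rho$ shows that $\rho(\varphi\circ\widehat G^N)$ converges at this rate. The limit $I(\varphi)$ does not depend on $\rho$.

*Step 4: compactly supported densities.* A ball of radius $t\ge2$ in a leaf lies in the image of a local disc under $O(\log t)$ iterates. Leaves therefore have uniformly polynomial volume growth. The probability density $\rho_0\propto e^{-d_W(\cdot,x)}$ thus belongs to $\mathcal S_1$ and is at least $c$ on the local disc of $x$.

Let $\psi\ge0$ be compactly supported in that disc, with $\|\psi\|_{C^\alpha}\le1$. For small $c$, the normalization of $\rho_0+c\psi$ belongs to $\mathcal S_K$. Applying Step 3 to both densities and subtracting gives
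$$\Big|\int\psi\,(\varphi\circ\widehat G^N)-I(\varphi)\int\psi\Big|\le C\lambda^N.\tag{6}$$
Since $\mu_G$ is invariant and is a mixture of such densities, $I(\varphi)=\mu_G(\varphi)$.

Finally, by (H1), each disc in (4) is close to an unstable disc of $G$. Transfer its measure to that disc by holonomy. By Lemma A.1, this changes the integral of $\varphi\circ\widehat G^N$ by at most $C\lambda^N$ and produces a uniformly Hölder density. Apply (6) and integrate over $a$. ∎

**Proof of Lemma A.3.** Subtract a constant so that $|\varphi|\le C$, and put $\Phi=\varphi\circ\widehat G^j$. The lifted measure $\mu$ is $\widehat F$-invariant. It therefore suffices to compare $\mu(\Phi\circ\widehat G)$ with $\mu(\Phi\circ\widehat F)$.

Fix a disc in (4) and drop its index. The maps $f=F\circ\iota$ and $g=G\circ\iota=f+v$ parametrize two nearby regular discs. Let $H$ be the holonomy from the first to the second along the stable discs of $G$. Define $h=g^{-1}\circ H\circ f$ on $Q'=3Q/4$. By transversality,
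$$|h(s)-s|\le C|v(s)|\le C\eta_0.$$
The map $h$ is continuous and injective, and its image contains $Q/2$ by Brouwer's theorem.

Write $w(s)=|v(s)|+|Dv(s)|$. Since $Dg$ is Lipschitz,
$$|g(h(s))-f(s)|+|Dg(h(s))-Df(s)|\le Cw(s).$$
Let $\hat f,\hat g$ be the lifted parametrizations, and let $J_f,J_g$ be the volume elements of $f,g$. The Jacobian of $h$ is $J_h=(J_H\circ f)\,J_f/(J_g\circ h)$. Lemma A.1 now gives
$$|J_h(s)-1|\le Cw(s),\qquad|\Phi(\hat g(h(s)))-\Phi(\hat f(s))|\le Cw(s),$$
with constants independent of $j$. Also $|\rho(h(s))-\rho(s)|\le Cw(s)$. Changing variables,
$$\int_Q\rho\,(\Phi\circ\hat g)=\int_{Q'}(\rho\circ h)\,J_h\,(\Phi\circ\hat g\circ h)=\int_Q\rho\,(\Phi\circ\hat f)+O\Big(\int_Qw\Big).$$
Integration over $a$ completes the proof. ∎

**Proof of Theorem 3.1.** We first reduce to a map in $\mathcal G$. Let $r$ be small and set $\eta=r^2$. Choose a cutoff $\zeta$ that equals one within distance $r$ of $\Lambda$, vanishes beyond distance $2r$, and satisfies $|D^j\zeta|\le Cr^{-j}$ for $j\le2$.

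By (1) and Taylor's formula, $|e|\le Cr^2$ and $|De|\le Cr$ on the support of $\zeta$. Hence
$$\|\zeta e\|_0\le Cr^2,\qquad\|\zeta e\|_1\le Cr,\qquad\|\zeta e\|_2\le B',$$
where $B'$ does not depend on $r$. For small $r$, the map $\widetilde G=F+\zeta e$ belongs to $\mathcal G$.

Near $\Lambda$, contraction along stable discs gives $\operatorname{dist}(F^jx,\Lambda)\le C_1\lambda^j\operatorname{dist}(x,\Lambda)$ with $C_1\ge1$. Fix $N_0$ with $C_1\lambda^{N_0}\le1/4$, and let
$$V=\{x:\operatorname{dist}(x,\Lambda)<r/(2C_1)\}.$$
For $j\le N_0$, we have $|\widetilde G^jx-F^jx|\le Cr^2$. So for small $r$, the map $\widetilde G^{N_0}$ sends $V$ into itself, and all intermediate iterates stay within $3r/4$ of $\Lambda$. The maps $G$ and $\widetilde G$ agree on a neighborhood of this region. The statements about generic points now follow from (H4) and (4), with $\mu_G=\mu_{\widetilde G}$.

Next we bound $\delta(G)=\delta(\widetilde G)$. For $0<t\le1$, divide $Q$ into cubes of side comparable to $t$. On each cube, the Taylor polynomial $p$ of $v_a$ of degree $k-1$ satisfies $|v_a-p|\le Ct^k$ and $|Dv_a-Dp|\le Ct^{k-1}$. Equivalence of norms on polynomials gives $\|Dp\|_{L^1}\le Ct^{-1}\|p\|_{L^1}$ on that cube. Summing over the cubes,
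$$\int_Q|Dv_a|\le Ct^{-1}\int_Q|v_a|+Ct^{k-1}.$$
Integrate over $a$ and use the inequality in (4). This gives $\delta(G)\le C(\varepsilon/t+t^{k-1})$. Optimizing over $t$, we obtain $\delta(G)\le C\varepsilon^{1-1/k}$.

Lemmas A.2 and A.3, applied to $\widetilde G$, now give
$$|\mu_G(\varphi)-\mu(\varphi)|\le CN\varepsilon^{1-1/k}+C\lambda^N.$$
Take $N=\lceil C\log(1/\varepsilon)\rceil$, or let $N\to\infty$ if $\varepsilon=0$. Functions $\varphi$ of $x$ alone give the Wasserstein bound.

For the Lyapunov exponents, apply the same estimate to the uniformly Lipschitz function $\ell_{\widetilde G}$. On the discs of (4), $|\ell_{\widetilde G}-\ell_F|\le C|Dv_a|$. Thus $|\mu(\ell_{\widetilde G})-\chi|\le C\delta(G)$, and (2) follows. ∎

## C Proof of Theorem 3.2

The first lemma adapts the average-to-uniform argument of He et al. (2026) to singular measures and extends it to first derivatives.

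**Lemma C.1.** *Let $\nu$ be a probability measure whose support contains $\Lambda$. Suppose that every $\psi$ with $\|\psi\|_k<\infty$ that vanishes on this support has zero gradient on $\Lambda$. For all $B,\eta>0$ there is $\varepsilon_0>0$ such that $\|e\|_k\le B$ and $\int|e|\,d\nu\le\varepsilon_0$ imply (1).*

*Proof.* If $|e(x)|\ge t$, the Lipschitz bound gives $|e|\ge t/2$ within distance $t/(2B)$ of $x$. Therefore
$$\int|e|\,d\nu\ge\frac t2\,\nu\{y:|y-x|\le t/(2B)\}.\tag{7}$$
Suppose that a sequence $e_j$ violates (1), while $\|e_j\|_k\le B$ and $\int|e_j|\,d\nu\to0$. By (7), it tends to zero at every point of the support of $\nu$.

By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^{k-1}$ to a map $e_\infty$ with $\|e_\infty\|_k\le B$. By hypothesis, $e_\infty$ and $De_\infty$ vanish on $\Lambda$. Since $k\ge2$ and $\Lambda$ is compact, (1) holds far enough along the subsequence. This is a contradiction. ∎

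Part (a) follows by taking $\nu=\mu$ and applying Theorem 3.1. For part (b), and again in Appendix D, we need a bound on visits. We identify a trajectory with its coding.

**Lemma C.2.** *Let $A$ be a union of cylinders of depth $m\ge1$, of total measure $p$. With probability at least $1-Cm\,e^{-cnp/m}$, the trajectory visits $A$ at least $cnp$ times during its first $n$ steps.*

*Proof.* Split the times into $O(m)$ residue classes so that, within a class, the relevant blocks are separated by the gap in (H5). Given the earlier blocks in its class, each time is a visit with probability at least $cp$. The count in each class thus stochastically dominates a binomial variable with at least $cn/m$ trials and success probability $cp$. Apply Chernoff's inequality and a union bound. If $n$ is below a constant multiple of $m$, the claim is trivial for large $C$. ∎

**Proof of part (b).** Since periodic points are dense, we may assume that the function $\psi$ of Definition 1 has nonzero gradient at a periodic point $p_0$. Near $p_i=F^ip_0$, the function $\psi\circ F^{-i}$ vanishes on $\Lambda$ and has nonzero gradient. We obtain disjoint $C^{k-1,1}$ charts $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, centered at the points of this orbit, in which $\Lambda\subset\{t=0\}$.

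Let $F_i(y)$ be the $y$-coordinate of $F(y,0)$ in the next chart. Then $F_i(0)=0$, and the $F_i$ have a common Lipschitz constant $L\ge2$. By (H5), there is $a>0$ such that, for small $r$, the coordinate ball $\mathcal B_r$ about $p_0$ contains the image of a cylinder of depth $O(\log(1/r))$ and measure at least $r^a$. Put $b=a+3$ and $A=L^{2kb}$.

*Step 1: a trap that does not affect the data.* Fix a small $t_0<1$. Choose a smooth $g:\mathbb R\to[-t_0,t_0]$ with $g(0)=0$ and $g(t)\ge\min\{At,t_0\}$ for $t\ge0$. Choose a smooth $\omega:\mathbb R\to[0,1]$ with $\omega(0)=1$ and $\omega=0$ near $t_0$. On $|y|,|t|\le2t_0$ in the $i$-th chart, define
$$G_0(y,t)=\big(\omega(t)F_i(y),\ g(t)\big),$$
with values in the next chart. This formula agrees with $F$ on $\Lambda$. Joining it to $F$ with a cutoff gives a global model $G_0$ with $G_0=F$ on $\Lambda$. The points $(0,t_0)$ in the charts form an attracting cycle $O$ disjoint from $\Lambda$.

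*Step 2: a small push.* Let $r$ be small and $\kappa=r^b$. There are $\lfloor r/\kappa\rfloor$ disjoint shells of width $\kappa$ in $\mathcal B_{2r}\setminus\mathcal B_r$. One of them, $S=\mathcal B_{s+\kappa}\setminus\mathcal B_s$, has $\mu(S)\le2\kappa/r$.

Choose a smooth $\phi$ with values in $[0,1]$ that equals one on $\mathcal B_s$, vanishes outside $\mathcal B_{s+\kappa}$, and satisfies $\|\kappa^k\phi\|_k\le C$. Define $G$ by adding $\kappa^k\phi$ to the $t$-coordinate of $G_0$. Then $\|G-F\|_k$ is bounded independently of $r$, and $\sup_\Lambda|G-F|\le C\kappa^k$. The cycle $O$ is unchanged.

*Step 3: capture.* A point of $\Lambda\cap\mathcal B_s$ is sent to a point with $|y|\le2Lr$ and $t=\kappa^k$. After $j$ further steps, as long as the orbit stays in the region where the formula holds,
$$|y|\le2L^{j+1}r,\qquad\min\{A^j\kappa^k,t_0\}\le t\le t_0.$$
Later pushes cannot raise $t$ above $t_0$, since $g=O(r)$ on $\mathcal B_{2r}$.

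Take $j=\lceil\log(1/r)/(2\log L)\rceil$. Up to this time $|y|\le2L^2\sqrt r\le t_0$, so the formula applies. Moreover $A^j\kappa^k\ge1$, so $t=t_0$. The next iterate lies in $O$.

*Step 4: probability of capture.* An orbit of $G$ started in $\Lambda$ follows $F$ until it enters $\mathcal B_{s+\kappa}$. Let $T=\lceil r^{-a-1}\rceil$. By Lemma C.2, the $F$-orbit of $x\sim\mu$ visits $\mathcal B_r$ before time $T$ with probability tending to one as $r\to0$. It visits $S$ before time $T$ with probability at most $2T\kappa/r=O(r)$.

With probability tending to one, its first entry into $\mathcal B_{s+\kappa}$ therefore lies in $\mathcal B_s$, and the $G$-orbit is captured. Finally, a finite training trajectory almost surely avoids $p_0$, and hence avoids $\mathcal B_{2r}$ for small $r$. In that case $\widehat\varepsilon(G)=0$. ∎

## D Proof of Theorem 3.3

By rescaling $e$, it suffices to prove the first inequality for $B=1$. Let $\mu_n$ be the empirical measure of $x_0,\dots,x_{n-1}$, and fix a dyadic $t\in[1/n,1]$.

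Cover $\Lambda$ by $Ct^{-D/k}$ balls of radius $ct^{1/k}$. At their centers, round the Taylor coefficients of $e$ of orders below $k$ to precision $ct$. Two functions with the same rounded coefficients differ by at most $t$ on $\Lambda$. Hence $\{e:\|e\|_k\le1\}$ has a $t$-net for the uniform norm on $\Lambda$ that consists of members of the class and has cardinality at most $\exp(Ct^{-D/k}\log n)$.

Choose $m\le C\log n$ so that images of cylinders of depth $m$ have diameter at most $t$. For a net element $e'$, let $A$ be the union of the cylinders whose images meet $\{|e'|>3t\}$. If $e$ is within $t$ of $e'$ on $\Lambda$, then in the coding
$$\{|e|>4t\}\subset A\subset\{|e|>t\}.$$

Apply Lemma C.2 to each such $A$ of measure at least $Ct^{-D/k}\log^2n/n$, with $C$ large. Take a union bound over the net and over $t$. With probability at least $1-1/n$, for all $e$ and all these $t$,
$$\mu\{|e|>4t\}\le C\mu_n\{|e|>t\}+C\,t^{-D/k}\,\frac{\log^2n}{n}.$$

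Let $t_*=n^{-\min\{1,k/D\}}$. Multiplying by $t$ and summing over dyadic $t\in[t_*,1]$ gives
$$\varepsilon(G)\le Ct_*+C\,\widehat\varepsilon(G)+C\,\frac{\log^2n}{n}\sum_tt^{1-D/k}.$$
There are $O(\log n)$ terms in the sum, and each is at most $nt_*$. This proves the first inequality.

If $\Lambda$ is not flat and $\widehat\varepsilon(G)=0$, then $\varepsilon(G)\le\varepsilon_0$ for large $n$. Theorem 3.2(a) gives the second inequality, since
$$\Big(1-\frac1k\Big)\min\Big\{1,\frac kD\Big\}=\frac{k-1}{\max\{k,D\}}.\qquad∎$$
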